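\documentclass[pre,amsmath,amssymb,onecolumn]{revtex4}
\usepackage{amsfonts}

\def\y{{\bf y}}
\def\u{{\bf u}}
\def\C{{\bf C}}
\def\B{{\bf B}}
\def\Y{{\bf Y}}
\def\I{{\bf I}}
\def\Sig{{\bf \Sigma}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\TT{{\mathcal T}}
\def\tr{{\rm tr}}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\T{{\dagger}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A model-free and nearly optimal form for Gaussian processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The amplitude of a centered Gaussian trajectory of $N$ steps can be
measured with relative variance $2/N$ by a quadratic form, but this form
requires the covariance to be known. We show that the same rate can be
reached without this knowledge. We take a square table of the
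displacements that enter the time averaged mean square displacement and
compute its determinant. For every $N$, every positive definite
stationary covariance of the Gaussian increments, and every mean, the
logarithm of the resulting form has variance at most $2\pi^2/N$ and
exponential tails. Nothing is assumed about memory, spectral density or
ergodicity. The bound is optimal within a factor $4$: for any function
of the increments that scales like a quadratic form, the worst-case
variance of the logarithm is at least $\pi^2/(2N)$. For quadratic forms
themselves it is at least $\pi^2/4$, whatever $N$ is. For each fixed
nondegenerate process with centered stationary Gaussian increments, the
normalized determinant form converges almost surely to the one-step
prediction error variance. For centered Gaussian records that share an
unknown stationary temporal covariance, we deduce estimators of amplitude
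ratios and of the shape of the diffusion tensor that have the same rates
as for independent steps.
\end{abstract}

\maketitle

\section{Introduction}

Many experiments deliver one trajectory and no way to repeat it. The
first quantity to be read from such a record is its amplitude, for
instance a generalized diffusion coefficient. The usual tools are
quadratic forms, such as the time averaged (TA) mean square displacement
(MSD) or the periodogram \cite{Qian91,Grebenkov11}. How much these forms
fluctuate depends on the process. At a fixed lag time, the relative
variance of the TA MSD over $N$ steps is of order $1/N$ for Brownian
motion. It decays only as $N^{4H-4}$ for fractional Brownian motion (fBm)
with Hurst exponent $H>3/4$ \cite{Deng09}, and it need not vanish at all
when the motion has a periodic component of random amplitude. A large
scatter between trajectories may thus reflect either different
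amplitudes or a poorly chosen form.

Grebenkov determined the best quadratic form for any Gaussian vector
\cite{Grebenkov11,Grebenkov13}. For a centered vector $\y\in\R^N$ with
covariance $\C$, it is $\y^\T\C^{-1}\y$, and its relative variance is
$2/N$ whatever $\C$ is. The benchmark is therefore universal, while the
form that attains it is not. Reference \cite{Grebenkov13} identifies the
need to know the process as the obstacle to using this form for
inference. The available remedies restrict the process. Optimized fits
and likelihood methods work within a parametric model
\cite{Michalet12,Bullerjahn20,Takabatake25}, and quadratic variations
need a prescribed short-time behavior of the MSD \cite{Azais18}. The
geometric mean of the periodogram is model-free and fluctuates at the
right rate for a fixed regular spectrum \cite{Davis68,Hannan77}, but we
will see that it does not do so uniformly. For multichannel records, the
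temporal covariance can be estimated and removed if there are many
channels and the spectrum is regular apart from one power-law
singularity \cite{Tian20}, or if several independent records are
available \cite{Franks21}.

In this paper, we ask whether a single function of the trajectory can be
nearly optimal for {\it all} Gaussian processes with stationary
increments. The covariance of $N$ increments then has $N$ unknown
parameters, as many as there are data, and may be arbitrarily
ill-conditioned. The answer is nevertheless positive. Given the positions
$x_0,\dots,x_N$, we set $n=\lceil N/2\rceil$ and define the {\it
determinant form}
\begin{equation}
\label{eq:chi}
\chi_n=\Bigl|\det\bigl[x_{j+i}-x_j\bigr]_{1\le i\le n,\;0\le j<n}\Bigr|^{2/n}.
\end{equation}
Row $i$ of this table contains the displacements at lag time $i$. The TA
MSD takes the mean square of one row, whereas Eq.~(\ref{eq:chi}) takes
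the volume spanned by all rows. Both are multiplied by $a^2$ when the
trajectory is multiplied by $a$.

We prove that $\var\ln\chi_n\le2\pi^2/N$ for Gaussian increments with any
positive definite stationary covariance and any mean
(Sec.~\ref{sec:distr}). We then show that no function with the same
scaling has worst-case variance of the logarithm below $\pi^2/(2N)$, and
that a polynomial statistic needs a degree proportional to $N$ to reach
this rate (Sec.~\ref{sec:opt}). Ignorance of the covariance thus costs a
constant factor, which lies between $\pi^2/4$ and $\pi^2$ for large $N$.
For a fixed nondegenerate process with centered increments, we identify
the quantity that $\chi_n$ measures as the one-step prediction error
variance (Sec.~\ref{sec:mean}). Applications follow in
Sec.~\ref{sec:appl}.

The ingredients of the upper bound are classical. A Toeplitz covariance
is generated exactly by finitely many random sinusoids
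\cite{Grenander,Pisarenko73}, and a sinusoid has a Hankel matrix of rank
at most two, which is the basis of Prony's method. These facts have been
combined to estimate low-rank Toeplitz covariances \cite{Eldar19}.
Fourier modes serve as independent low-rank perturbations of random
Toeplitz matrices in Ref.~\cite{Sen11}, Hankel matrices of Gaussian noise
are studied in Ref.~\cite{Barone05}, and concentration of random
log-determinants is a familiar theme \cite{Friedland04}. Our observation
is that the Hankel determinant responds in a bounded way to each
sinusoid, whatever its frequency and strength, so that the sinusoids
never have to be found. We know of no earlier amplitude statistic whose
relative fluctuations vanish uniformly over all stationary covariances.

\section{Distribution of the determinant form}
\label{sec:distr}

Let $\y=(y_1,\dots,y_N)^\T$ be the vector of increments
$y_t=x_t-x_{t-1}$. We assume that it is Gaussian, with mean $\y^0$ and
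with covariance $\C$ in the set $\TT_N$ of positive definite Toeplitz
matrices, $\C_{st}=r(s-t)$. Subtracting from each row in
Eq.~(\ref{eq:chi}) the preceding one turns the table into the Hankel
matrix of the increments:
\begin{equation}
\Y_n(\y)=[y_{i+j-1}]_{i,j=1}^n,\qquad
\Lambda_n=\ln(\det\Y_n)^2=n\ln\chi_n .
\end{equation}
The determinant is a nonzero polynomial in $\y$, so $\Lambda_n$ is finite
almost surely and has finite moments. We write $\langle\cdots\rangle$ for
the expectation. Unless stated otherwise, $K$ and $c$ are positive
absolute constants that may change from line to line.

\begin{theorem}
\label{th:upper}
For every $N\ge1$, $\C\in\TT_N$, $\y^0\in\R^N$ and $\eta>0$,
\begin{gather}
\label{eq:var}
\var\ln\chi_n\le\frac{\pi^2}{n}\le\frac{2\pi^2}{N},\\
\label{eq:tail}
\P\bigl\{|\ln\chi_n-\langle\ln\chi_n\rangle|>\eta\bigr\}
\le2e^{-cn\min\{\eta,\eta^2\}} .
\end{gather}
For $n\ge32$, the mean $\kappa_1$ and the variance $\kappa_2$ of $\chi_n$
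satisfy $\kappa_2/\kappa_1^2\le\pi^2/n+Kn^{-3/2}$.
\end{theorem}

Only the first $2n-1$ increments enter $\chi_n$, so we take $N=2n-1$ in
the proof.

\subsection{Harmonic modes}

Every $\C\in\TT_N$ has a representation
$r(t)=\int\cos(t\theta)\,d\nu(\theta)$, $|t|<N$, with a positive
symmetric measure $\nu$ on the circle \cite{Grenander}. The image of
$\nu$ under $\theta\mapsto\cos\theta$ has at least $n$ points of support,
since otherwise the rank of $\C$ would be at most $2n-2$. The $n$-point
Gauss quadrature for this image has nodes $\cos\theta_k$ and weights
$a_k>0$, and it is exact for polynomials of degree up to $2n-1$. As
$\cos(t\theta)$ is a polynomial of degree $|t|$ in $\cos\theta$, we get
$r(t)=\sum_ka_k\cos(t\theta_k)$ for $|t|<N$. Hence $\y$ can be realized
as
\begin{equation}
\label{eq:modes}
y_t=y^0_t+\sum_{k=1}^n\sqrt{a_k}\,
\bigl(\xi_k\cos t\theta_k+\xi_k'\sin t\theta_k\bigr),
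\end{equation}
with independent standard Gaussian variables $\xi_k,\xi_k'$. We call the
$k$-th term of the sum the $k$-th mode. The frequencies and weights
depend on $\C$, but the number of modes does not.

\subsection{Effect of one mode}

\begin{lemma}
\label{lem:mode}
Let $y_t=w_t+\sqrt a\,(\xi\cos t\theta+\xi'\sin t\theta)$, where $w_t$,
$a>0$ and $\theta$ are fixed and $\xi,\xi'$ are independent standard
Gaussian variables. If $\det\Y_n$ does not vanish identically in
$(\xi,\xi')$, then
\begin{equation}
\label{eq:onemode}
\var\Lambda_n\le\pi^2,\qquad
\bigl\langle e^{s(\Lambda_n-\langle\Lambda_n\rangle)}\bigr\rangle\le e^{Ks^2}
\quad(|s|\le1/8).
\end{equation}
\end{lemma}

To prove this, we write the mode as $\zeta z^t+\bar\zeta z^{-t}$, with
$z=e^{i\theta}$ and $\zeta=\sqrt a(\xi-i\xi')/2$. The Hankel matrix of a
geometric sequence has rank one. The determinant is therefore affine in
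each of $\zeta$ and $\bar\zeta$, regarded as independent variables, so it
is a linear combination of $1$, $\zeta$, $\bar\zeta$ and $|\zeta|^2$.
Since it is real,
\begin{equation}
\det\Y_n=b_0+b_1\xi+b_2\xi'+b_3(\xi^2+\xi'^2)
\end{equation}
with real coefficients. If $b_3=0$, this variable is Gaussian or a
nonzero constant. If $b_3\ne0$, it is an affine function of a noncentral
chi-square variable with two degrees of freedom, whose density is
$\frac12e^{-(u+\lambda)/2}I_0(\sqrt{\lambda u})$ for $u>0$. This density
is log-concave, because $I_0(\sqrt u)=\prod_k(1+u/j_k^2)$, where $j_k$
are the positive zeros of the Bessel function $J_0$.

Thus $\det\Y_n$ is either constant or has a log-concave density. In
Appendix \ref{sec:logconcave}, we show that the bounds
(\ref{eq:onemode}) hold for $\ln Z^2$ whenever $Z$ has a log-concave
density. This proves the lemma.

\subsection{Sum over the modes}

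Let ${\cal F}_k$ be generated by the first $k$ modes in
Eq.~(\ref{eq:modes}), and let $\langle\cdots\rangle_k$ denote the average
over the $k$-th mode alone. As in the Efron--Stein inequality
\cite{Efron81}, we use the martingale decomposition
\begin{equation*}
\Lambda_n-\langle\Lambda_n\rangle=\sum_{k=1}^nd_k,\qquad
d_k=\bigl\langle\Lambda_n-\langle\Lambda_n\rangle_k\,\big|\,{\cal F}_k\bigr\rangle .
\end{equation*}
Lemma \ref{lem:mode} applies for almost all values of the other modes.
Together with Jensen's inequality, it gives $\langle d_k^2\rangle\le\pi^2$
and $\langle e^{sd_k}|{\cal F}_{k-1}\rangle\le e^{Ks^2}$. The $d_k$ are
orthogonal, so $\var\Lambda_n\le\pi^2n$, which is Eq.~(\ref{eq:var}).
For $U=\ln\chi_n-\langle\ln\chi_n\rangle$, successive conditioning yields
\begin{equation}
\label{eq:mgf}
\langle e^{sU}\rangle\le e^{Ks^2/n}\qquad(|s|\le n/8),
\end{equation}
and Eq.~(\ref{eq:tail}) follows from Chernoff's bound. Finally,
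$\langle e^U\rangle\ge1$ implies
\begin{equation*}
\frac{\kappa_2}{\kappa_1^2}\le\langle(e^U-1)^2\rangle
\le\langle U^2\rangle+K\langle U^6\rangle^{1/2}\langle e^{4|U|}\rangle^{1/2}.
\end{equation*}
Here $\langle U^6\rangle\le Kn^{-3}$ by Eq.~(\ref{eq:tail}), and
$\langle e^{4|U|}\rangle\le K$ for $n\ge32$ by Eq.~(\ref{eq:mgf}). This
completes the proof of Theorem \ref{th:upper}.

The mean $\y^0$ plays no role in these bounds, although it affects
$\langle\ln\chi_n\rangle$. A constant drift can be removed exactly by
computing the form from the differences $y_{t+1}-y_t$, whose covariance
is again positive definite and Toeplitz. Polynomial drifts are removed by
repeating this step.

\section{Optimal forms for an unknown covariance}
\label{sec:opt}

We call a {\it form} any Borel function $\chi:\R^N\to[0,\infty)$ that is
positive almost everywhere and satisfies $\chi(a\y)=a^2\chi(\y)$ for
$a>0$. In this section $\y$ is centered, unless stated otherwise.

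When $\C$ is known, the best form is still the quadratic one. Indeed,
$R=\y^\T\C^{-1}\y$ is independent of the direction of $\y$, and $\chi/R$
depends only on this direction. Hence
\begin{equation}
\label{eq:oracle}
\var\ln\chi\ge\var\ln R=\psi'(N/2)\simeq2/N,
\end{equation}
where $\psi'$ is the trigamma function. When $\C$ is unknown, the
relevant quantity is
\begin{equation*}
V(\chi)=\sup_{\C\in\TT_N}\var\ln\chi .
\end{equation*}

\begin{theorem}
\label{th:lower}
Every form satisfies $V(\chi)\ge\pi^2/(2N)$. If $\chi=|P|^{2/m}$ with a
nonzero homogeneous polynomial $P$ of degree $m\ge1$, then also
$V(\chi)\ge\pi^2/(2m)$.
\end{theorem}

Together with Theorem \ref{th:upper}, this gives for every $N$
\begin{equation}
\label{eq:minimax}
\frac{\pi^2}{2N}\le\inf_\chi V(\chi)\le\frac{2\pi^2}{N}.
\end{equation}
The case $m=2$ shows that the absolute value of any quadratic form has
$V\ge\pi^2/4$, however long the trajectory is.

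\subsection{Lower bounds}

We show that $\TT_N$ imitates $N$ independent variables with arbitrary
variances. Let $u_t$ be the $t$-th forward difference of $\y$ at time
$1$, for $t=0,\dots,N-1$. The map $\y\mapsto\u$ is linear and invertible.
For $0<\delta<1$ and $s=(s_0,\dots,s_{N-1})\in\R^N$, we take
\begin{equation*}
r(t)=\sum_{l=0}^{N-1}e^{s_l}\delta^{l^2}\cos t\theta_l,\qquad
|e^{i\theta_l}-1|=\delta^{N-l}.
\end{equation*}
The spectral measure has $2N$ points of support, so $\C\in\TT_N$. Each
difference multiplies the amplitude of the $l$-th mode by $\delta^{N-l}$.
The rescaled variables $w_t=\delta^{t^2/2-tN}u_t$ therefore satisfy
\begin{equation}
\label{eq:hier}
\var w_t=\sum_le^{s_l}\delta^{(l-t)^2},\qquad
|\cov(w_t,w_{t'})|\le\sum_le^{s_l}\delta^{[(l-t)^2+(l-t')^2]/2}.
\end{equation}
As $\delta\to0$, their covariance matrix tends to
${\bf D}(s)={\rm diag}(e^{s_t})$, uniformly for bounded $s$.

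Suppose that $V=V(\chi)$ is finite, and fix $L>0$ and $0<\eta<1$. Choose
$a<1$ close to $1$ and then $\delta$ small. For all $s\in[-L,L]^N$, the
density of $(w_t)$ is then at least $1-\eta$ times the centered Gaussian
density with covariance $a{\bf D}(s)$. Such an inequality between
densities implies the same inequality between variances, and the factor
$a$ only shifts $\ln\chi$ by a constant. Consequently $\ln\chi$, viewed
as a function of $(w_t)$, has variance at most $V/(1-\eta)$ when the
$w_t$ are exactly independent with variances $e^{s_t}$.

In that case $w_t=\pm\exp[(s_t+W_t)/2]$, with independent uniform signs
and independent copies $W_t$ of $\ln\xi^2$, each of variance
$\psi'(1/2)=\pi^2/2$. Averaging $\ln\chi$ over the signs does not
increase its variance. It produces a function $F$ on $\R^N$ such that
\begin{equation}
\label{eq:F}
F(z+h{\bf 1})=F(z)+h\quad(h\in\R),\qquad
\var F(s+W)\le V'\quad(s\in[-L,L]^N),
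\end{equation}
where ${\bf 1}=(1,\dots,1)$ and $V'=V/(1-\eta)$. In Appendix
\ref{sec:average}, we show that the existence of such a function for
every $L$ forces $V'\ge\pi^2/(2N)$. Letting $\eta\to0$ proves the first
claim.

For the second claim, we expand $P$ in monomials of the $w_t$ and divide
by the lowest power of $\delta$ that occurs. As $\delta\to0$, the result
converges in law to a nonzero homogeneous polynomial of degree $m$ in the
independent variables $e^{s_t/2}\xi_t$. We then send $s$ to infinity
along a ray with rationally independent coordinates. After another
normalization, only one monomial $\prod_t\xi_t^{m_t}$ survives, with
$\sum_tm_t=m$. The variance of the logarithm is unaffected by constant
factors and is lower semicontinuous under convergence in law. Hence
\begin{equation*}
V\ge\frac{\pi^2}{2m^2}\sum_tm_t^2\ge\frac{\pi^2}{2m},
\end{equation*}
which completes the proof of Theorem \ref{th:lower}.

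A high degree is not sufficient. Let $\chi$ be continuous and positive at
some sinusoid $y_t=\cos(\theta t+\varphi)$. Take $\C=\B_\theta+\delta\I$,
where $(\B_\theta)_{st}=\cos[(s-t)\theta]$, and let $\delta\to0$. Then
$\chi$ converges in law to $\xi^2+\xi'^2$ times an independent factor
that depends on the random phase. It follows that
$V(\chi)\ge\psi'(1)=\pi^2/6$. (The variance diverges if that factor
vanishes with positive probability.) This applies to the geometric mean
of the periodogram with any fixed nonzero taper, which is positive at a
generic sinusoid. The determinant form escapes because it vanishes on
every sum of fewer than $n/2$ sinusoids.

\subsection{Safeguarded quadratic form}

If a model $\C_0\in\TT_N$ is believed but not guaranteed, one can keep
almost all the precision of its optimal quadratic form
$R=\y^\T\C_0^{-1}\y$ and still have a uniform bound. We follow the
limited translation idea of Ref.~\cite{Efron71}. Let
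$\Delta=\ln(\chi_n/R)-m_0$, where $m_0$ is the mean of $\ln(\chi_n/R)$
under the model. For $a>0$, let $[\Delta]$ be the point of
$[-a/\sqrt n,a/\sqrt n]$ nearest to $\Delta$, and define the form
$\chi'=\chi_ne^{-[\Delta]}$.

\begin{corollary}
If $\y$ is centered with covariance proportional to $\C_0$, then
$\var\ln\chi'\le(1+Ke^{-ca})\,\psi'(N/2)$. For every $\C\in\TT_N$ and
every mean, $\var\ln\chi'\le(\pi+a)^2/n$.
\end{corollary}

The second bound follows from Eq.~(\ref{eq:var}) and the triangle
inequality. For the first, we write
$\ln\chi'=\ln R+m_0+(\Delta-[\Delta])$, where $\Delta$ is centered and
independent of $R$. By Jensen's inequality, $\Delta$ inherits the bound
(\ref{eq:mgf}), so that $\langle e^{\sqrt n|\Delta|/8}\rangle\le K$. This
gives $\langle(\Delta-[\Delta])^2\rangle\le Ke^{-ca}/n$, and it remains
to note that $1/n\le2/N\le\psi'(N/2)$.

\section{Long trajectories}
\label{sec:mean}

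A narrow distribution is more useful if one knows where it is centered.
Consider an infinite centered stationary Gaussian sequence of increments.
Its spectral measure is $d\nu=f\,d\theta/(2\pi)+d\nu_s$, where $\nu_s$ is
singular. We assume that the process is nondegenerate, meaning that $\nu$
has infinite support, so that its $m\times m$ covariance matrix
$\C_m(\nu)$ is positive definite for every $m$. We denote the average of
a function $g$ over the circle by $\overline g$. Szeg\H{o}'s theorem
\cite{Grenander,Simon05} states that, whatever $\nu_s$ is,
\begin{equation}
\label{eq:Szego}
\lim_{m\to\infty}\frac1m\ln\det\C_m(\nu)=\overline{\ln f}=\ln\sigma^2,
\end{equation}
where $\sigma^2\ge0$ is the variance of the error in predicting one
increment from the whole past. For Brownian motion, $\sigma^2$ is the
variance of one step.

Let $\Phi_n(\nu)=\langle\Lambda_n\rangle$, and write $\Phi_n(f)$ when
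$\nu_s=0$. The number $c_n=\exp[\Phi_n(1)/n]$ refers to standard Brownian
motion and can be tabulated once and for all.

\begin{theorem}
\label{th:limit}
One has $cn\le c_n\le n$. For every centered stationary Gaussian sequence
whose spectral measure has infinite support, $\chi_n/c_n\to\sigma^2$
almost surely as $n\to\infty$.
\end{theorem}

The process need not be ergodic. In particular, a random constant drift
and periodic components of random amplitude do not affect the limit.
Taking differences does not change it either, because
$\overline{\ln|1-e^{i\theta}|}=0$.

\subsection{Dependence on the covariance}

The key estimate compares $\Phi_n$ with the entropy of the process.

\begin{lemma}
\label{lem:Lip}
If $\nu\le\nu'$ and $N=2n-1$, then
\begin{equation}
\label{eq:Lip}
|\Phi_n(\nu')-\Phi_n(\nu)|\le\pi\ln\frac{\det\C_N(\nu')}{\det\C_N(\nu)} .
\end{equation}
\end{lemma}

To see this, note that $\langle\Lambda_n\rangle$ is a smooth function of
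the positive definite matrix $\C$, since one can differentiate the
Gaussian density. Fix $\theta$ and set $\lambda=\tr(\C^{-1}\B_\theta)$.
The matrix $\C-\B_\theta/\lambda$ is positive semidefinite, because the
largest eigenvalue of $\C^{-1/2}\B_\theta\C^{-1/2}$ is at most its trace.
A vector with covariance $\C+\tau\B_\theta/\lambda$ can thus be realized
as
\begin{equation*}
y_t=w_t+\sqrt{(1+\tau)/\lambda}\,(\xi\cos t\theta+\xi'\sin t\theta),
\end{equation*}
where $(w_t)$ is independent of $\xi,\xi'$ and does not depend on $\tau$.
Differentiating the density of this mode gives
\begin{equation*}
\frac{d\langle\Lambda_n\rangle}{d\tau}\Big|_{\tau=0}
=\Bigl\langle\Lambda_n\,\frac{\xi^2+\xi'^2-2}{2}\Bigr\rangle .
\end{equation*}
The second factor has mean zero and variance one. We condition on
$(w_t)$ and apply Lemma \ref{lem:mode} and the Cauchy--Schwarz
inequality, which bound the right-hand side by $\pi$ in absolute value.
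The derivative of $\langle\Lambda_n\rangle$ in the direction $\B_\theta$
is therefore at most $\pi\,\tr(\C^{-1}\B_\theta)$ in absolute value, that
is, $\pi$ times the derivative of $\ln\det\C$. Integrating over $\theta$
with respect to $\nu'-\nu$, and then along the segment from $\nu$ to
$\nu'$, proves Eq.~(\ref{eq:Lip}).

Suppose now that $\sigma^2>0$, and let $f_0$ be a continuous, even and
positive density. We compare both $\nu$ and $f_0$ with the measure
$\max\{f,f_0\}\,d\theta/(2\pi)+d\nu_s$. Equations (\ref{eq:Szego},
\ref{eq:Lip}) give
\begin{equation}
\label{eq:cont}
\limsup_{n\to\infty}\frac{|\Phi_n(\nu)-\Phi_n(f_0)|}{n}
\le2\pi\,\overline{|\ln f-\ln f_0|}.
\end{equation}

\subsection{Reduction to Brownian motion}

It remains to treat a dense family of spectra. The next lemma is proved
in Appendix \ref{sec:filters}.

\begin{lemma}
\label{lem:filter}
(i) $\Phi_n(\nu)\le n\ln n+\ln\det\C_n(\nu)$ and $\Phi_n(1)\ge n\ln n-Kn$.

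(ii) Let $A$ be a real monic polynomial of degree $q$ with all roots in
the open unit disk, and let the density $f$ be bounded away from zero.
Then $\Phi_{n+q}(f)\ge\Phi_n(|A(e^{i\theta})|^4f)-K_{A,f}$, where
$K_{A,f}$ does not depend on $n$.

(iii) $\Phi_{n+1}(1)-\Phi_n(1)=o(n)$.
\end{lemma}

Part (i) gives the bounds on $c_n$. By Eq.~(\ref{eq:tail}) and the
Borel--Cantelli lemma, $\ln\chi_n-\Phi_n(\nu)/n\to0$ almost surely.
Theorem \ref{th:limit} therefore reduces to
\begin{equation}
\label{eq:goal}
\frac{\Phi_n(\nu)-\Phi_n(1)}{n}\to\overline{\ln f}.
\end{equation}
For $\sigma^2=0$, this follows from part (i) and Eq.~(\ref{eq:Szego}).

Otherwise we rescale the process so that $\overline{\ln f}=0$. Given
$\eta>0$, we choose a real polynomial $g$ with $g(0)=0$ such that
$4\,{\rm Re}\,g(e^{-i\theta})$ is within $\eta$ of $\ln f$ in mean
absolute value. For large $q$, the Taylor polynomials $p_\pm$ of
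$e^{\pm g}$ of order $q$ have no zeros in the closed unit disk. The
polynomials $A_\pm(z)=z^qp_\pm(1/z)$ are then admissible in part (ii),
and the logarithms of both $|A_+|^4$ and $|A_-|^{-4}$ are within $2\eta$
of $\ln f$. Parts (ii) and (iii) yield
\begin{equation*}
\begin{split}
\Phi_n(|A_+|^4)&\le\Phi_{n+q}(1)+O(1)=\Phi_n(1)+o(n),\\
\Phi_n(|A_-|^{-4})&\ge\Phi_{n-q}(1)-O(1)=\Phi_n(1)-o(n).
\end{split}
\end{equation*}
By Eq.~(\ref{eq:cont}), every limit point of the left-hand side of
Eq.~(\ref{eq:goal}) lies in $[-4\pi\eta,4\pi\eta]$. Since $\eta$ is
arbitrary, Theorem \ref{th:limit} follows.

\section{Applications}
\label{sec:appl}

At finite $N$, the mean of $\ln\chi_n$ depends on the unknown covariance.
This dependence cancels exactly when one compares records whose
covariances are proportional. Below, all increments are centered, if
necessary after taking differences.

\subsection{Ratio of amplitudes}

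Let two Gaussian records have covariances $\C$ and $\rho\,\C$, with
$\C\in\TT_N$ unknown. Then $\ln(\chi_n^{(2)}/\chi_n^{(1)})$ is an exactly
unbiased estimator of $\ln\rho$. For independent records, its variance is
at most $4\pi^2/N$. For comparison, the Cram\'er--Rao bound is $4/N$ when
$\C$ is known up to a factor.

For arbitrarily dependent records, the standard deviation is still at
most $2\pi/\sqrt n$. One may therefore compare two segments of the same
trajectory. For any positive definite stationary covariance, a large
value of the logarithmic ratio has exponentially small probability by
Eq.~(\ref{eq:tail}). Such a value cannot be explained by long memory or
by a lack of ergodicity. It is evidence against stationary Gaussian
increments.

\subsection{Anisotropic motion}

Consider a $d$-dimensional Gaussian trajectory whose increments satisfy
$\langle y_sy_t^\T\rangle=\C_{st}\Sig$, with $\C\in\TT_N$ and $\Sig$
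positive definite. Both matrices are unknown, so the diffusion tensor
$\Sig$ is defined only up to a factor. We denote the operator norm by
$\|\cdot\|$.

\begin{corollary}
There is an estimator $\hat\Sig$, computed from one such trajectory, with
the following property. For all $\C$ and $\Sig$, and all $\tau\ge0$ with
$d+\tau\le cN$, one has with probability at least $1-2e^{-\tau}$
\begin{equation}
\biggl\|\frac{\hat\Sig}{\|\hat\Sig\|}-\frac{\Sig}{\|\Sig\|}\biggr\|
\le K\sqrt{\frac{d+\tau}{N}} .
\end{equation}
\end{corollary}

This is the rate of the sample covariance of $N$ independent vectors. For
the proof, we take a set $\cal N$ of at most $9^d$ unit vectors such that
$\|\B\|\le2\max_{\u\in\cal N}|\u^\T\B\u|$ for all symmetric $\B$
\cite{Vershynin18}. Let $\chi_n(\u)$ be the determinant form of the
trajectory projected on $\u$. We define $\hat\Sig$ as a symmetric matrix
that minimizes $\max_{\u\in\cal N}|\u^\T\hat\Sig\u-\chi_n(\u)|$.

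The projected increments have covariance $(\u^\T\Sig\u)\C$. Hence
$\langle\ln\chi_n(\u)\rangle=\ln(\u^\T\Sig'\u)$, where $\Sig'$ is a
multiple of $\Sig$ that does not depend on $\u$. By Eq.~(\ref{eq:tail})
and a union bound, with the stated probability all these logarithms are
within $\eta=K\sqrt{(d+\tau)/N}\le1$ of their means. On this event,
$\|\hat\Sig-\Sig'\|\le4(e^\eta-1)\|\Sig'\|$, and normalizing both
matrices gives the result.

\subsection{Fractional Brownian motion}

Reference \cite{Grebenkov13} tests quadratic forms on fBm with drift and
Gaussian noise, and finds that the relative variance of the TA MSD
approaches $2$ as $H\to1$. For the same model with stationary noise,
Eq.~(\ref{eq:var}) holds uniformly in the Hurst exponent, the drift and
the noise level. The noise may have any correlations.

The determinant form also measures the scaling exponent. Suppose that a
centered nondegenerate Gaussian process with stationary increments
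satisfies $(x_{2t})=(2^Hx_t)$ in law. We compute $\chi_n^{(1)}$ from
$x_0,x_1,\dots,x_N$ and $\chi_n^{(2)}$ from $x_0,x_2,\dots,x_{2N}$. Then
\begin{equation}
\hat H=\frac{\ln(\chi_n^{(2)}/\chi_n^{(1)})}{\ln4}
\qquad\text{satisfies}\qquad
\langle\hat H\rangle=H,\qquad\var\hat H\le\frac{\pi^2}{n\ln^22}.
\end{equation}
For fBm itself, the rate $1/N$ is well known. Here it also holds under an
unknown log-periodic modulation of the MSD, and even for the non-ergodic
Gaussian Weierstrass--Mandelbrot process \cite{Berry80} with frequency
ratio $2$.

\section*{Conclusion}

For Gaussian increments with a positive definite stationary covariance,
the $1/N$ rate of the optimal quadratic form can be reached without
knowing that covariance. The determinant form (\ref{eq:chi}) reaches it
at every $N$ and for every mean, whereas no fixed quadratic form has
vanishing fluctuations over this class. The worst-case variance of the
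logarithm is determined by Eq.~(\ref{eq:minimax}) within a factor $4$.
For long records of a fixed centered nondegenerate process, the form
measures the prediction error variance.

We have not determined the exact constant in Eq.~(\ref{eq:minimax}). Our
upper bound on the standard deviation is about $\pi$ times the value for
a known covariance, so a trusted model remains preferable and can be
protected by the safeguard of Sec.~\ref{sec:opt}. Theorem \ref{th:limit}
gives no rate for the bias, which is why the finite-sample applications
concern ratios. The proofs use Gaussianity and equally spaced
observations. Whether a comparable bound survives for irregular sampling
is left open.

\appendix

\section{Logarithm of a log-concave variable}
\label{sec:logconcave}

Let $Z$ have a log-concave density $p$ on $\R$. We prove that $\ln Z^2$
satisfies the bounds (\ref{eq:onemode}).

Suppose first that $Z>0$. We use the classical fact that
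$M(s)=\langle Z^s\rangle/\Gamma(s+1)$ is log-concave for $s>-1$
\cite{Borell73}, in the same way as Ref.~\cite{Bobkov11}. Since $M(0)=1$
and $M(s)\to p(0+)$ as $s\to-1$, one has $(\ln M)''(0)\le0$ and
$(\ln M)'(0)\le-\ln p(0+)$. In other words,
\begin{equation}
\label{eq:half}
\var\ln Z\le\frac{\pi^2}{6},\qquad
\langle\ln Z\rangle\le-\ln p(0+)-\gamma,
\end{equation}
where $\gamma$ is Euler's constant. The case $Z<0$ is the same.

Now let both probabilities $b_\pm=\P\{\pm Z>0\}$ be positive. We rescale
$Z$ so that $p(0)=1$, and denote by $m_\pm$ the conditional means of
$\ln|Z|$ given the sign. Equation (\ref{eq:half}) applies to both
conditional laws and gives $m_\pm\le\ln b_\pm-\gamma$.

For a lower bound on $m_\pm$, we use that the distribution function $G$
of $Z$ is log-concave, so $G(z)\le b_-e^{z/b_-}$. Given $Z>0$, one has
$G(Z)=b_-+b_+X$ with $X$ uniform on $(0,1)$. By concavity of the
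logarithm,
\begin{equation*}
Z\ge b_-\ln(1+Xb_+/b_-)\ge Xb_-\ln(1/b_-)\ge Xb_-b_+ .
\end{equation*}
Hence $m_+\ge\ln(b_+b_-)-1$, and the same holds for $m_-$ by symmetry.
With $b=\min\{b_+,b_-\}$, we obtain $|m_+-m_-|\le\ln(1/b)+1-\gamma$.
Decomposing the variance according to the sign of $Z$ gives
\begin{equation*}
\var\ln|Z|\le\frac{\pi^2}{6}+(1-b)\,h(b),\qquad
h(b)=b\,[\ln(1/b)+1-\gamma]^2 .
\end{equation*}
The function $h$ increases up to $b=e^{-1-\gamma}$, where it takes its
maximum $4e^{-1-\gamma}<0.827$ over $(0,1)$. For $b\ge0.01$, the last
term is below $0.99\times0.827<0.82$. For $b<0.01$, it is below
$h(0.01)<0.26$. Since $0.82<\pi^2/12$, we conclude that
$\var\ln|Z|\le\pi^2/4$, that is, $\var\ln Z^2\le\pi^2$.

For the exponential moment, we rescale $Z$ so that $\langle|Z|\rangle=1$.
Gu\'edon's inequality \cite{Guedon99} states that
$\langle|Z|^q\rangle^{1/q}\ge c(1+q)\langle|Z|\rangle$ for log-concave
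$Z$ and $-1<q<0$. Taking $q=-1/2$, we get
$\langle\exp(|\ln Z^2|/4)\rangle\le K$. The same bound holds after
centering $\ln Z^2$, and a second-order Taylor expansion in $s$ gives the
second bound in Eq.~(\ref{eq:onemode}).

\section{Averaging over the scales}
\label{sec:average}

We show that $V'\ge\pi^2/(2N)$ if, for every $L$, some function $F$
satisfies Eq.~(\ref{eq:F}). The argument is an averaging of Hunt--Stein
type \cite{Lehmann05}.

Fix $0<\eta<1$. We choose $b\ge1$ so large that the event
$\max_t|W_t|\le b$ has probability at least $1-\eta$, and that the
conditional variance $v$ of each $W_t$ exceeds $\pi^2/2-\eta$. From now
on, $W$ is conditioned on this event. Its coordinates are still
independent, and $\var F(s+W)\le V''=V'/(1-\eta)$. Constants in this
Appendix may depend on $N$, $b$ and $V''$, but not on $L$.

Let $m(s)=\langle F(s+W)\rangle$. The density of $W$ is bounded below on
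$[-b,b]^N$, so the integral of $|F-m(s)|$ over $s+[-b,b]^N$ is at most
$K$. Comparing overlapping cubes gives $|m(s)-m(s')|\le K$ whenever
$\max_t|s_t-s_t'|\le1$. Therefore
\begin{equation}
\label{eq:growth}
\int_{[-L,L]^N}|F(z)-m(0)|\,dz\le KL^{N+1}.
\end{equation}

Let $\phi$ be a fixed smooth probability density supported in
$[-1/2,1/2]^N$. Set $\phi_L(s)=L^{-N}\phi(s/L)$ and
$\Omega=\sum_t(W_t-\langle W_t\rangle)$. Then
\begin{equation*}
J\equiv\int\phi_L(s)\cov\bigl(F(s+W),\Omega\bigr)\,ds
=\int\bigl(F(z)-m(0)\bigr)\,\langle\phi_L(z-W)\,\Omega\rangle\,dz .
\end{equation*}
By Taylor's formula,
\begin{equation*}
\langle\phi_L(z-W)\,\Omega\rangle=-v\sum_t\partial_t\phi_L(z)+O(L^{-N-2}),
\end{equation*}
and all terms vanish outside $[-L,L]^N$ when $L>2b$. The first term
contributes exactly $v$ to $J$, as one sees by differentiating
$\int F(z+h{\bf 1})\phi_L(z)\,dz$ with respect to $h$. The remainder
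contributes $O(1/L)$ by Eq.~(\ref{eq:growth}). On the other hand, the
Cauchy--Schwarz inequality gives $J\le\sqrt{V''Nv}$. Letting
$L\to\infty$ yields $V''\ge v/N$, and the claim follows as $\eta\to0$.

\section{Linear filters}
\label{sec:filters}

We prove Lemma \ref{lem:filter}. Let $P$ be a polynomial in $m$
independent standard Gaussian variables, of degree at most $q$ in each,
and let $\|P\|$ be the largest modulus of its coefficients. Then
\begin{equation}
\label{eq:Mahler}
\langle\ln|P|\rangle\ge\ln\|P\|-Kqm .
\end{equation}
For $m=1$, this follows by factorizing $P$ and using
$\langle\ln|\xi-z|\rangle\ge\ln(1+|z|)-K$ for all complex $z$. The
general case follows by applying this bound to one variable at a time.

{\it Part (i).} Since $\langle\Y_n\Y_n^\T\rangle=n\C_n(\nu)$, the upper
bound is Jensen's inequality for the concave function $\ln\det$. For the
lower bound, we expand standard white noise $(y_1,\dots,y_{2n})$ in the
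real orthonormal Fourier basis of $\R^{2n}$. Each basis vector is a
sinusoid, so $P=\det\Y_n$ has degree at most $2$ in each of the $2n$
Fourier coefficients. The vector with $y_n=\sqrt n$ and all other entries
zero has Fourier coefficients of modulus at most $1$, and $|P|=n^{n/2}$
there. Thus $\|P\|\ge3^{-2n}n^{n/2}$, and Eq.~(\ref{eq:Mahler}) applies.

{\it Part (ii).} Let $S$ be the shift, $(Sy)_t=y_{t+1}$. Then
$\Y_{n+q}(y)$ is the matrix of the bilinear form
$(p,p')\mapsto(p(S)p'(S)y)_1$ on polynomials of degree less than $n+q$,
in the basis of monomials. Its determinant is unchanged if we pass to the
basis
\begin{equation*}
1,\ z,\ \dots,\ z^{q-1},\ A,\ zA,\ \dots,\ z^{n-1}A .
\end{equation*}
In this basis, the lower right $n\times n$ block is $\Y_n(A(S)^2y)$.

The real sequences $v$ with $A(S)v=0$ form a $q$-dimensional space $E$.
They decay exponentially, so $E\subset\ell^2$. In the new basis, the
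matrix of $v\in E$ vanishes outside the upper left block $\Y_q(v)$. Hence
$\det\Y_{n+q}(w+v)$ is a polynomial in $v\in E$ of degree at most $q$,
whose part of degree $q$ is
\begin{equation}
\label{eq:lead}
\det\Y_q(v)\,\det\Y_n\bigl(A(S)^2w\bigr).
\end{equation}
The first factor is not identically zero, since it equals $\pm1$ for the
initial values $v_1=\dots=v_{q-1}=0$, $v_q=1$.

Let $v$ be the Gaussian element of $E$ whose covariance is $\inf f$ times
the orthogonal projection onto $E$. This covariance is dominated by that
of $y$. We can therefore realize $y=w+v$ with $w$ independent of $v$, and
then $A(S)^2w=A(S)^2y$. We apply Eq.~(\ref{eq:Mahler}) to the $q$
coordinates of $v$, bounding $\|P\|$ from below by a coefficient of the
polynomial (\ref{eq:lead}), and then average over $w$. Since $A(S)^2y$
has spectral density $|A|^4f$, this proves part (ii).

{\it Part (iii).} Let $b_n=\Phi_{n+1}(1)-\Phi_n(1)$. Part (ii) with
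$A(z)=z$ gives $b_n\ge-K$. For an upper bound, we use the
Desnanot--Jacobi identity
\begin{equation*}
\det\Y_{n+1}(y)\,\det\Y_{n-1}(S^2y)
=\det\Y_n(y)\,\det\Y_n(S^2y)-\bigl(\det\Y_n(Sy)\bigr)^2 .
\end{equation*}
It implies
\begin{equation*}
\Lambda_{n+1}(y)+\Lambda_{n-1}(S^2y)\le\ln4+2\max_{j=0,1,2}\Lambda_n(S^jy).
\end{equation*}
For white noise, each of the three variables on the right has mean
$\Phi_n(1)$ and, by Theorem \ref{th:upper}, variance at most $\pi^2n$.
Taking expectations gives $b_n\le b_{n-1}+K\sqrt n$. For $1\le l<n$,
iteration and part (i) then yield
\begin{equation*}
l\,b_n-Kl^2\sqrt n\le\sum_{j=0}^{l-1}b_{n-j}
=\Phi_{n+1}(1)-\Phi_{n+1-l}(1)\le Kn\ln n .
\end{equation*}
The choice $l=\lfloor n^{1/4}\rfloor$ gives $b_n\le Kn^{3/4}\ln n$, which
completes the proof.

\begin{thebibliography}{99}

\bibitem{Qian91} H. Qian, M. P. Sheetz, and E. L. Elson, Biophys. J.
{\bf 60}, 910 (1991).

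\bibitem{Grebenkov11} D. S. Grebenkov, Phys. Rev. E {\bf 84}, 031124
(2011).

\bibitem{Deng09} W. Deng and E. Barkai, Phys. Rev. E {\bf 79}, 011112
(2009).

\bibitem{Grebenkov13} D. S. Grebenkov, {\it Optimal and sub-optimal
quadratic forms for non-centered Gaussian processes}, arXiv:1307.0185.

\bibitem{Michalet12} X. Michalet and A. J. Berglund, Phys. Rev. E
{\bf 85}, 061916 (2012).

\bibitem{Bullerjahn20} J. T. Bullerjahn, S. von B\"ulow, and G. Hummer,
J. Chem. Phys. {\bf 153}, 024116 (2020).

\bibitem{Takabatake25} T. Takabatake, J. Yu, and C. Zhang, {\it Optimal
estimation for general Gaussian processes}, arXiv:2509.04987.

\bibitem{Azais18} J.-M. Aza\"is, F. Bachoc, A. Lagnoux, and T. M. N.
Nguyen, {\it Semi-parametric estimation of the variogram of a Gaussian
process with stationary increments}, arXiv:1806.03135.

\bibitem{Davis68} H. T. Davis and R. H. Jones, J. Am. Stat. Assoc.
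{\bf 63}, 141 (1968).

\bibitem{Hannan77} E. J. Hannan and D. F. Nicholls, J. Am. Stat. Assoc.
{\bf 72}, 834 (1977).

\bibitem{Tian20} P. Tian and J. Yao, {\it Ratio-consistent estimation for
long range dependent Toeplitz covariance with application to matrix data
whitening}, arXiv:2006.02070.

\bibitem{Franks21} C. Franks, R. Oliveira, A. Ramachandran, and M.
Walter, {\it Near optimal sample complexity for matrix and tensor normal
models via geodesic convexity}, arXiv:2110.07583.

\bibitem{Grenander} U. Grenander and G. Szeg\H{o}, {\it Toeplitz Forms
and Their Applications} (University of California Press, Berkeley, 1958).

\bibitem{Pisarenko73} V. F. Pisarenko, Geophys. J. R. Astron. Soc.
{\bf 33}, 347 (1973).

\bibitem{Eldar19} Y. C. Eldar, J. Li, C. Musco, and C. Musco, {\it Sample
efficient Toeplitz covariance estimation}, arXiv:1905.05643.

\bibitem{Sen11} A. Sen and B. Vir\'ag, Electron. Commun. Probab.
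{\bf 16}, 706 (2011).

\bibitem{Barone05} P. Barone, J. Approx. Theory {\bf 132}, 224 (2005).

\bibitem{Friedland04} S. Friedland, B. Rider, and O. Zeitouni, Ann. Appl.
Probab. {\bf 14}, 1559 (2004).

\bibitem{Efron81} B. Efron and C. Stein, Ann. Stat. {\bf 9}, 586 (1981).

\bibitem{Efron71} B. Efron and C. Morris, J. Am. Stat. Assoc. {\bf 66},
807 (1971).

\bibitem{Simon05} B. Simon, {\it Orthogonal Polynomials on the Unit
Circle, Part 1} (American Mathematical Society, Providence, 2005),
Chap.~2.

\bibitem{Vershynin18} R. Vershynin, {\it High-Dimensional Probability}
(Cambridge University Press, Cambridge, 2018), Chap.~4.

\bibitem{Berry80} M. V. Berry and Z. V. Lewis, Proc. R. Soc. London A
{\bf 370}, 459 (1980).

\bibitem{Borell73} C. Borell, Math. Ann. {\bf 205}, 323 (1973).

\bibitem{Bobkov11} S. Bobkov and M. Madiman, Ann. Probab. {\bf 39}, 1528
(2011).

\bibitem{Guedon99} O. Gu\'edon, Mathematika {\bf 46}, 165 (1999).

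\bibitem{Lehmann05} E. L. Lehmann and J. P. Romano, {\it Testing
Statistical Hypotheses}, 3rd ed. (Springer, New York, 2005), Chap.~8.

\end{thebibliography}

\end{document}
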